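# GRID ENTROPY: NEAR-TIGHT ORACLE BOUNDS FOR ADAPTIVE PENALTIES UNDER EVERY MONOTONE NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive penalties let an unconstrained search procedure handle $K$ constraints. We ask how much they can save over a fixed grid of penalty vectors, and what $S$ parallel islands add. In our oracle model, each inner search returns one candidate, and penalties may exceed a benchmark size by at most a factor $C$ in a given monotone norm. Let $n$ be the logarithm of the size of the smallest grid of such penalties that dominates every benchmark penalty. We prove two worst-case results for every monotone norm. Both hold up to factors polynomial in $\log(KS)$ and $1/\varepsilon$ and a factor $1+O(\varepsilon)$ in $C$. First, if the benchmark contains an exact penalty, finding a constrained optimum with an exact solver takes $n$ rounds, with one island or with $S$. Second, tuning a penalty to normalized tolerance $\varepsilon$ with solver error $\delta\le\varepsilon/4$ takes between $n/S+n^{1/3}+\delta^2n$ and $n$ rounds. For $\delta\le\varepsilon/40$, each bound is attained by some norm. The main step turns the absence of a small grid into a distribution of independent hard constraints.

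## 1 INTRODUCTION

Evolutionary search, including search guided by a language model, ranks candidates by a scalar fitness. Constraints are commonly brought into this interface by subtracting weighted violations from the objective. Weights that are too small leave the best-scoring candidate infeasible. Weights that are too large discourage a practical search from crossing infeasible regions. One therefore wants a penalty vector that is sufficient and nearly as small as possible.

The simplest approach tries a fixed grid of vectors. Constraint-aware Adaptive Penalty (CAP; Anonymous, 2026) instead infers a minimum-norm vector from infeasible candidates, and its implementation gives each island its own penalty. That paper motivates adaptation by the combinatorial cost of choosing vectors by hand. It proves finite-time discovery of an optimum under an exact oracle, an exact-penalty assumption and a direction-coverage condition. It gives no rate, and it leaves a theory of approximate search and finite budgets to future work.

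Two questions about the whole approach remain. How much can the best adaptive rule save over the best grid? Can islands with different penalties replace sequential rounds? The answers must depend on how penalty size is measured, since constraints may have different scales, form groups, or duplicate one another. The number of constraints alone cannot describe these differences.

We answer both questions in terms of *grid entropy*, the logarithm of the smallest adequate grid size. In the model of Section 3, up to polylogarithmic factors at fixed tolerance and a small change in the permitted overshoot, we make the following contributions:

1. We determine the number of rounds needed to discover a constrained optimum, given an exact solver and a benchmark containing an exact penalty. For every monotone norm it equals the grid entropy, and polynomially many islands do not reduce it. No direction-coverage condition is needed.
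2. We show that approximate tuning on one island has the same complexity. Polynomially many islands can reduce it to no less than its cube root. They cannot reduce it at all when the solver error is a constant fraction of the tolerance.
3. We show that these bounds cannot be improved in terms of grid entropy. CAP's Euclidean norm attains the lower bound for every number of islands and every solver error up to $1/40$ of the tolerance. Another norm admits no speedup even with an exact solver.

## 2 Related Work

Adaptive penalties have a long history in evolutionary computation (Coello Coello, 2002; Tessema & Yen, 2006). Alessandroni et al. (2026) give guarantees for choosing a scalar weight for approximate solvers. Our starting point is the vector-valued feedback model of Anonymous (2026). We study all update rules in that model.

Penalty tuning is a form of monotone concave maximization. Sequential oracle bounds are known for the related packing and covering problems (Grigoriadis & Khachiyan, 1996; Klein & Young, 2015), and Diakonikolas & Kornowski (2026) treat matrix–vector access. For parallel convex optimization, Nemirovski (1994) proved a cube-root lower bound on the cube by hiding a chain of random functions behind small offsets. We use this device. Diakonikolas & Guzmán (2019) extend it to any normed space for which suitable random vectors can be supplied, and supply them for $\ell_p$ and Schatten norms. Srebro & Sridharan (2012) bound sequential complexity below by a fat-shattering dimension. Our main lemma produces a hard distribution for every monotone norm, from the same quantity that gives the upper bound. We are not aware of an earlier characterization of this kind for penalty tuning or monotone concave maximization.

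The ingredients have several sources. The general upper bounds adapt halving (Littlestone, 1988) and exponential weights. The main lemma combines minimax compression (Moran & Yehudayoff, 2016; Alon et al., 2021), entropy-based conditioning (Raghavendra & Tan, 2012) and sequential coupling (Marton, 1986). The Euclidean island rule follows highly parallel acceleration (Bubeck et al., 2019) and uses the reweighted queries of Carmon et al. (2023). Chakrabarty et al. (2023) already obtained the exponent $1/3$ by such methods for $\ell_\infty$-Lipschitz functions. Trading acceleration against oracle error is due to Devolder et al. (2013). The role of that rule here is to show that the general lower bound is sharp.

## 3 Grid Entropy: Formulation and Theory

### 3.1 Problem Formulation

A problem asks to maximize $f(x)$ over $x\in\mathcal X$ subject to $\mathbf v(x)\le0$, where $\mathbf v(x)\in\mathbb R^K$. A feasible initial point is given, and $f^*$ is the optimal value. For $\lambda\in\mathbb R_+^K$, write

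$$\mathbf u(x)=[\mathbf v(x)]_+,\qquad F_\lambda(x)=f(x)-\lambda^\top\mathbf u(x),\qquad g(\lambda)=\max_{x\in\mathcal X}F_\lambda(x).$$

We assume these maxima are attained. Always $g(\lambda)\ge f^*$, and $\lambda$ is *exact* if $g(\lambda)=f^*$.

Fix a monotone norm, meaning that $0\le\lambda\le\lambda'$ implies $\|\lambda\|\le\|\lambda'\|$. Scale it so that the benchmark penalties form the set $\mathcal B=\{\lambda\ge0:\|\lambda\|\le1\}$.

**Definition 1 (Solvers and rules).** Given $q\ge0$, a *$\delta$-solver* returns one candidate $y$ with $F_q(y)\ge g(q)-\delta$. Its choice may depend on $q$, earlier rounds and private randomness, but not on other queries in the current round. A *rule with $S$ islands and overshoot $C$* submits at most $S$ vectors from $C\mathcal B$ per round and observes $(f(y),\mathbf v(y))$ for each answer. It knows the norm and the parameters, may be randomized, and has unlimited computation.

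The overshoot restriction represents the cost of large penalties. Without it, one sufficiently large query to an exact solver would suffice.

**Definition 2 (Discovery and tuning).** Each of the following is the least positive number of rounds in which some rule succeeds with probability at least $2/3$, for every admissible problem and solver.

- $D(C,S)$: The solver is exact and $\mathcal B$ contains an exact penalty. Success means that some island returns a constrained optimum.
- $R_\varepsilon(C,S,\delta)$: The solver is a $\delta$-solver, $f\le1$ and $f^*\ge0$. Success means outputting $\hat\lambda\in C\mathcal B$ with $g(\hat\lambda)\le\inf_{\mathcal B}g+\varepsilon$.

### 3.2 Grid Entropy and the Elimination Update

**Definition 3 (Grid entropy).** A *$C$-grid* is a finite set $V\subset C\mathcal B$ such that every $\lambda\in\mathcal B$ satisfies $\lambda\le w$ for some $w\in V$. For $C>1$, let

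$$n(C)=\ln\min\{|V|:V\text{ is a }C\text{-grid}\}.$$

This is precisely the requirement on a problem-independent grid search. Increasing an exact penalty preserves exactness, so a $C$-grid contains an exact penalty whenever $\mathcal B$ does. Conversely, every orthant $\lambda+\mathbb R_+^K$ is the set of exact penalties of some problem. To see this, take a feasible candidate of value $0$ and, for each $\lambda_i>0$, a candidate of value $1$ with violation $\mathbf e_i/\lambda_i$.

A grid also gives an adaptive rule. Fix a strictly positive vector $b$ with $\|b\|\le\varepsilon/2$, start from a smallest $C$-grid $V_0$, and iterate

$$q_t=b+\frac{1+\varepsilon/2}{|V_t|}\sum_{w\in V_t}w,\qquad V_{t+1}=\{w\in V_t:w^\top\mathbf u(y_t)\ge q_t^\top\mathbf u(y_t)\},\tag{1}$$

where $y_t$ is the answer to $q_t$. Stop at the first feasible answer.

### 3.3 Theory Overview

Throughout, $C>1$, $0<\varepsilon\le1/50$, and

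$$L=\ln(KS/\varepsilon),\qquad n_+=n\big((1+25\varepsilon)C\big).$$

The symbols $c,c'$ denote positive absolute constants.

**Theorem 1 (Discovery).** *For every monotone norm and every $S\ge1$,*

$$D\big((1+\varepsilon)C,1\big)\le1+\frac{3n(C)}{\varepsilon},\qquad D(C,S)\ge\frac{c\,\varepsilon^7}{L^4}\,n_+.$$

**Theorem 2 (Tuning).** *For every monotone norm, every $S\ge1$ and $0\le\delta\le\varepsilon/4$,*

$$\frac{c\,\varepsilon^9}{L^5}\left(\frac{n_+}{S}+n_+^{1/3}+\delta^2n_+\right)\le R_\varepsilon(C,S,\delta)\le1+\frac{n(C)}{\varepsilon^2}.$$

Both upper bounds use deterministic rules with one island. Both lower bounds use finite search spaces.

Theorem 2 yields a relation that does not mention grids. Suppose a randomized $S$-island rule tunes in $T$ rounds with an exact solver. Then a deterministic one-island rule tunes in $T^3\operatorname{poly}(L/\varepsilon)$ rounds at overshoot $(1+25\varepsilon)C$, even with solver error $\varepsilon/4$. If the original rule already tolerates that error, $T^3$ becomes $T$.

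**Theorem 3 (Both bounds are attained).**

*(a) For the Euclidean norm, let $2\le C\le\sqrt K/3$ and $\kappa=K/C^2$. Then $c\kappa\le n_+\le n(C)\le c'\kappa\ln K$ and $D(C,1)\le1+4\kappa$. For $\delta\le\varepsilon/40$,*

$$R_\varepsilon(C,S,\delta)\le\frac{c'L^2}{\varepsilon^2}\left(\frac\kappa S+\kappa^{1/3}+\delta^2\kappa\right).$$

*(b) For all integers $m\ge2$ and $S\ge1$, there is a monotone norm on $K=O(m^3\log(mS))$ coordinates with*

$$n(2)=O\big(m\log^2(mS)\big),\qquad R_\varepsilon(2,S,0)\ge m.$$

The lower bounds rest on a dichotomy. Suppose a few sampled coordinate requirements of a benchmark penalty always suffice to predict its remaining requirements. Then every benchmark penalty has a dominating vector with a short description, so there is a small grid. Otherwise, there is a stage at which prediction is poor and further samples barely change the predictive distribution. A long independent sample from that distribution can be almost entirely satisfied once it is known, but not in advance. These samples become the hard constraints. Appendix A contains the proofs.

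## 4 THE EUCLIDEAN CASE

Update (1) may maintain exponentially many vectors. For CAP's norm, both tasks have rules that need no grid. Let $s=1/(4\sqrt\kappa)$, so that $\|2s\mathbf 1\|_2=C/2$.

**Discovery.** Query

$$q_t=\lambda_t+2s\mathbf 1,\qquad \lambda_t=\arg\min\big\{\|\lambda\|_2:\lambda\ge0,\ F_\lambda(y_j)\le F_{q_j}(y_j)\ \text{for all }j<t\big\}.\tag{2}$$

This changes CAP's quadratic program in two ways. Each counterexample is compared with the fitness it had when found, and a uniform offset is added.

**Tuning.** Islands query random perturbations of one center. Their answers are reweighted to simulate successive gradient steps, until the simulated point moves too far from the center. Set

$$\varepsilon_0=\frac{\varepsilon}{40},\quad \tau=\max\Big\{\frac{\delta}{\varepsilon_0},\kappa^{-1/3}\Big\},\quad \sigma^2=\frac{s^2}{8\ln(2K/\varepsilon_0)},\quad \rho^2=\frac1{8\ln(1/(\tau\varepsilon_0))},$$

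$$\Gamma=4e/s,\quad\eta=\varepsilon_0/\Gamma^2,\quad N=\lceil\Gamma^2/\varepsilon_0^2\rceil,\quad S'=\min\{S,\lceil\varepsilon_0\tau N\rceil\}.$$

**Algorithm 1** Island tuning for the Euclidean norm.

Start with $x=z=0$. Repeat the following round until $N$ steps have been taken in total.

1. Put $p_0=(1-\tau)x+\tau z$. Each island $a\le S'$ independently draws $\xi_a\sim\mathcal N(0,\sigma^2I)$. If $\|\xi_a\|_\infty\le s$, it queries $p_0+s\mathbf 1+\xi_a$ and receives $y_a$.
2. Put $w=z$. For $a=1,\dots,S'$:
   - Put $p_a=(1-\tau)x+\tau w$ and $\Delta=p_a-p_0$. Leave the loop if $\|\Delta\|_2>\sigma\rho$ or $N$ steps have been taken.
   - Put $\omega=\exp\big((\Delta^\top\xi_a-\|\Delta\|_2^2/2)/\sigma^2\big)$. Let $\hat{\mathbf u}=\omega\,\mathbf u(y_a)$ if $\omega\le e$ and $\|\xi_a-\Delta\|_\infty\le s/2$, and let $\hat{\mathbf u}=0$ otherwise.
   - Take a *step*: replace $w$ by the projection of $w+\eta\hat{\mathbf u}$ onto $\mathcal B$.
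3. Set $z\leftarrow(z+w)/2$ and $x\leftarrow x+\frac1{S'}\sum_a(p_a-x)$, summing over this round's steps.

Return $\bar x+2s\mathbf 1$, where $\bar x$ is the average of the current value of $x$ over the $N$ steps.

## 5 Discussion and Conclusion

Within the stated factors, the best adaptive rule needs the logarithm of the number of trials required by the best fixed grid, for every monotone norm. Islands can shorten approximate tuning, but only with accurate solvers and by at most a cube root.

These results concern worst-case solver calls. They do not describe a particular language model, or the diversity that islands provide within the inner search. The slack in $C$ can matter for norms whose grid entropy changes abruptly. We leave open a computationally efficient rule for every norm, and a determination of where each norm lies between the two bounds of Theorem 2.

## A Complete Theory and Proofs

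### A.1 Setup and Common Properties

We use the inequalities of Hoeffding, Chernoff, Pinsker and Doob in their standard forms. In particular, a sum of $k$ indicators, each with conditional mean at most $p$ given the past, reaches $2pk$ with probability at most $e^{-pk/3}$. We also use the following two results.

- **Minimax** (Sion, 1958). If a payoff is continuous and concave on a compact convex set, and affine on a second convex set, then maximization over the first commutes with the infimum over the second.
- **Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For $e^n$ experts with gains in $[0,1]$, deterministic weights achieve regret at most $\sqrt{Tn/2}$ over $T$ rounds.

For tuning, write $h=1-g$. This function is concave, nondecreasing and $[0,1]$-valued. An answer $y$ to a query $q$ satisfies

$$h(\lambda)\le1-F_\lambda(y)\le h(q)+\delta+\mathbf u(y)^\top(\lambda-q)\qquad(\lambda\ge0).\tag{A.1}$$

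**Items.** Put $\alpha=5\varepsilon\le1/10$, $a_i=1/\|\mathbf e_i\|$ and $b_i=\alpha a_i/K$. Then $\|b\|\le\alpha$, and $\lambda_i\le a_i$ on $\mathcal B$. An *item* is a pair $(i,\theta)$ with $\theta=b_i(1+\alpha)^j\le a_i$ for an integer $j\ge0$. The number $M$ of items satisfies $2\le M\le3KL/\alpha$, so $\ln M\le2L$.

Round each coordinate of $\lambda\in\mathcal B$ up to the form $b_i(1+\alpha)^j$, $j\ge0$. The result is at most $b+(1+\alpha)\lambda$. Hence $n_+\le K\ln(M+1)\le3KL$. Taking $\alpha$ small also shows that $n(C)$ is finite for all $C>1$.

A vector $\lambda$ *meets* the item $o=(i,\theta)$ if $\lambda_i\ge\theta$. Its *coverage* of that item is $\phi_o(\lambda)=\min\{1,\lambda_i/\theta\}$. For a distribution $\mu$ on items, let $\phi_\mu=\mathbb E_{o\sim\mu}\phi_o$.

**Groups.** A *group* is a sequence $P=((i_a,\theta_a))_{a=1}^k$. Its average coverage is

$$\phi_P(\lambda)=\min_{J\subseteq[k]}A_{P,J}(\lambda),\qquad A_{P,J}(\lambda)=\frac{|J|}k+\frac1k\sum_{a\notin J}\frac{\lambda_{i_a}}{\theta_a}.$$

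Every affine function of $\lambda$ with nonpositive slopes is the fitness of a candidate: let $f$ be its constant term and let $\mathbf v=\mathbf u$ be its negated slope. We specify hard problems by listing such functions. Each also contains a feasible initial point of value $-1$.

The hard problems are random and independent of the rule's random seed. It therefore suffices to bound the average success probability of deterministic rules.

### A.2 Upper Bounds for Every Norm

*Proof of the upper bound in Theorem 1.* The queries in (1) have norm at most $(1+\varepsilon)C$. Every answer satisfies $F_{q_t}(y_t)\ge f^*$, so a feasible answer is optimal. For an exact $\lambda^*\in\mathcal B$,

$$\lambda^{*\top}\mathbf u(y_t)\ge f(y_t)-f^*\ge q_t^\top\mathbf u(y_t).\tag{A.2}$$

Thus a grid vector dominating $\lambda^*$ is never removed. If $y_t$ is infeasible, then $q_t^\top\mathbf u(y_t)>0$, and Markov's inequality gives $|V_{t+1}|\le|V_t|/(1+\varepsilon/2)$. There are at most $n(C)/\ln(1+\varepsilon/2)\le3n(C)/\varepsilon$ infeasible answers. □

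*Proof of the upper bound in Theorem 2.* Run exponential weights on a smallest $C$-grid for $T=\max\{1,\lceil n(C)/\varepsilon^2\rceil\}$ rounds. Query the weighted mean $q_t$, and give $w$ the gain $\min\{1,1-F_w(y_t)\}$.

By (A.1), this gain is at least $h(w)$. By concavity and (A.1), its weighted mean is at most $h(q_t)+\delta$. The average query $\bar q$ therefore satisfies

$$h(\bar q)\ge\frac1T\sum_th(q_t)\ge\sup_{\mathcal B}h-\delta-\sqrt{\frac{n(C)}{2T}}\ge\sup_{\mathcal B}h-\varepsilon.\qquad\square$$

### A.3 From a Large Grid to a Hard Distribution

Define

$$d=\big\lfloor10^{-7}\alpha^5n_+/L^3\big\rfloor\le K.$$

If $d=0$, the claimed lower bounds are at most one for a small enough $c$. Assume from now on that $d\ge1$.

**Lemma A.1.** *There is a distribution $\mu$ on items with the following properties.*

*(i) $\phi_\mu(\lambda)\le1-\alpha/2$ for every $\lambda\in C\mathcal B$.*

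*(ii) Suppose $mk\le d$ and $k\ge48L/\alpha$. Form groups $P_1,\dots,P_m$ of size $k$ from independent draws of $\mu$. With probability at least $0.9$, some $\lambda^*\in\mathcal B$ satisfies $\phi_{P_j}(\lambda^*)\ge1-\alpha/8$ for all $j$.*

*Proof.* Put $\beta=(\alpha/320)^2$ and $T=\lceil4dL/(\alpha\beta)\rceil$. Call a distribution $\nu$ on items *realizable* if one vector in $\mathcal B$ meets its whole support.

A *predictor* $\pi$ maps each item sequence of length less than $T$ to a point of $C\mathcal B$. Its payoff against $\nu$ is

$$\mathbb E\,\phi_\nu\big(\pi(o_1,\dots,o_t)\big),$$

where $t$ is uniform on $\{0,\dots,T-1\}$ and the $o_j$ are independent draws from $\nu$. Predictors form a compact convex set on which this payoff is continuous and concave. By minimax, one of the following holds:

- Some predictor has payoff at least $1-\alpha$ against every realizable $\nu$.
- Some finitely supported prior on realizable distributions holds every predictor below $1-\alpha$.

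*Step 1: the first alternative would give a small grid.* Let $\mathcal H$ be the range of that predictor, so $|\mathcal H|\le M^T$. Fix $\lambda^*\in\mathcal B$ and let $E$ be the set of items it meets. For every distribution $\nu$ on $E$, some $\lambda\in\mathcal H$ has $\phi_\nu(\lambda)\ge1-\alpha$. By minimax again, some distribution on $\mathcal H$ has expected coverage at least $1-\alpha$ on every item of $E$. If $E$ is empty, any distribution does.

Draw $r=\lceil2L/\alpha^2\rceil$ vectors from this distribution. Since $Me^{-2r\alpha^2}<1$, Hoeffding's inequality shows that some outcome has average coverage at least $1-2\alpha$ on every item of $E$. The average vector $\bar\lambda$ then satisfies $\bar\lambda_i\ge(1-2\alpha)\theta$ for all $(i,\theta)\in E$.

For each $i$, either $\lambda_i^*<b_i$ or some $(i,\theta)\in E$ has $\lambda_i^*<(1+\alpha)\theta$. Consequently

$$\lambda^*\le b+\frac{1+\alpha}{1-2\alpha}\bar\lambda.$$

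The right side has norm at most $(1+5\alpha)C=(1+25\varepsilon)C$. As $\lambda^*$ varies, it takes at most $|\mathcal H|^r$ values. Hence

$$n_+\le rT\ln M\le\frac{3L}{\alpha^2}\cdot\frac{5\cdot320^2\,dL}{\alpha^3}\cdot2L<n_+,$$

a contradiction. The second alternative holds.

*Step 2: choosing a stable predictive distribution.* Draw $\nu$ from the prior and then $o_1,o_2,\dots$ independently from $\nu$. Let

$$\mu_t=\mathbb E[\nu\mid o_1,\dots,o_t],\qquad U_t=1-\max_{\lambda\in C\mathcal B}\phi_{\mu_t}(\lambda).$$

The sequence $\mu_t$ is a martingale, and $\mu_t$ is the conditional law of $o_{t+1}$. The predictor that maximizes $\phi_{\mu_t}$ has payoff below $1-\alpha$, so $T^{-1}\sum_{t<T}\mathbb EU_t>\alpha$.

Let $e_t\in[0,2L]$ be the expected Shannon entropy of $\mu_t$, and put

$$Z_t=\mathbb E\big[\mathrm{KL}(\mu_{t+d}\,\|\,\mu_t)\mid o_1,\dots,o_t\big].$$

The martingale property gives $\mathbb EZ_t=e_t-e_{t+d}$. Telescoping yields $\sum_{t<T}\mathbb EZ_t\le2dL$, and therefore

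$$\frac1T\sum_{t<T}\mathbb E\,[U_t-Z_t/\beta]>\alpha/2.$$

Choose a time $t$ and a history of positive probability with $U_t-Z_t/\beta>\alpha/2$. Since $U_t\le1$ and $Z_t\ge0$, this history has $U_t>\alpha/2$ and $Z_t\le\beta$. Condition on it and set $\mu=\mu_t$. Property (i) follows.

*Step 3: coupling with independent samples.* The total variation distances $\mathrm{TV}(\mu_{t+j},\mu)$, $0\le j\le d$, form a nonnegative submartingale. By Pinsker's and Jensen's inequalities, the last has mean at most $\sqrt{\beta/2}\le\alpha/320$. Doob's inequality gives

$$\Pr\Big[\max_{j\le d}\mathrm{TV}(\mu_{t+j},\mu)>\alpha/16\Big]\le1/20.\tag{A.3}$$

Generate pairs $(o_{t+j},o'_j)$ successively, each from a maximal coupling of $\mu_{t+j-1}$ and $\mu$. The first sequence keeps its law, and the $o'_j$ are independent with law $\mu$. Form the groups from consecutive $o'_j$.

Every possible outcome of the first sequence lies in the support of a single realizable distribution. One vector $\lambda^*\in\mathcal B$ therefore meets all of it.

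Call $j$ *marked* if $o'_j\ne o_{t+j}$ and $\mathrm{TV}(\mu_{t+j-1},\mu)\le\alpha/16$. Each index is marked with conditional probability at most $\alpha/16$. Some group has at least $\alpha k/8$ marks with probability at most

$$me^{-\alpha k/48}\le Ke^{-L}\le1/20.$$

Outside this event and the event in (A.3), $\lambda^*$ meets at least a $1-\alpha/8$ fraction of every group. □

### A.4 Lower Bound for Discovery

*Proof of the lower bound in Theorem 1.* Put $k_0=\lceil48L/\alpha^2\rceil$ and $m=\lfloor d/k_0\rfloor$. We show that $D(C,S)\ge m+1$, which is immediate if $m=0$.

Draw $m$ groups of size $k_0$ from $\mu$. Take one feasible candidate $x^*$ of value zero, together with candidates of fitness

$$(\alpha/8)^j\big(1-\alpha/8-A_{P_j,J}(\lambda)\big),\qquad 1\le j\le m,\quad J\subseteq[k_0].$$

These are feasible only when $J=[k_0]$, and then their value is negative. Thus $x^*$ is the unique optimum. By Lemma A.1(ii), $\mathcal B$ contains an exact penalty with probability at least $0.9$. The solver is exact and breaks ties in a fixed order.

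Consider an auxiliary run whose answers in round $t$ maximize only over candidates from groups $1,\dots,t$. Its queries in round $t$ are independent of $P_t$. By Lemma A.1(i) and Hoeffding's inequality, each such query $q$ satisfies

$$\phi_{P_t}(q)\le1-3\alpha/8$$

except with probability $e^{-k_0\alpha^2/32}\le e^{-L}$. Since $Sme^{-L}\le1/50$, this holds for all queries in the first $m$ rounds with probability at least $0.98$.

On that event, group $t$ contains a candidate of fitness at least $(\alpha/8)^t\alpha/4$ at each query of round $t$. This exceeds zero and the fitness of every candidate in a later group. By induction, the real run equals the auxiliary run and never returns $x^*$.

A valid $m$-round rule would find $x^*$ with overall probability at least $0.9\cdot2/3$, a contradiction. Hence

$$D(C,S)\ge m+1\ge(d+1)/k_0\ge c\,\varepsilon^7n_+/L^4.\qquad\square$$

### A.5 Lower Bound for Tuning

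Given groups $P_1,\dots,P_m$ and $\gamma\ge0$, take a feasible candidate of value zero and candidates of fitness $1-\gamma j-A_{P_j,J}(\lambda)$. This problem has $f\le1$, $f^*=0$ and

$$h(\lambda)=\min\Big\{1,\ \min_{j\le m}\big(\gamma j+\phi_{P_j}(\lambda)\big)\Big\}.\tag{A.4}$$

**Lemma A.2.** *Let the groups be independent copies of a random group $P$. Suppose a function $\bar\phi$ satisfies*

$$\Pr\big[|\phi_P(\lambda)-\bar\phi(\lambda)|>(\gamma+\delta)/2\big]\le\frac1{20Sm^2}\qquad(\lambda\in C\mathcal B).$$

*Then there is a $\delta$-solver for (A.4) such that the output of any rule using fewer than $m$ rounds satisfies, with probability at least $0.95$,*

$$h(\hat\lambda)\le\gamma m+\bar\phi(\hat\lambda)+(\gamma+\delta)/2.$$

*Proof.* In round $t$, let the *truncated answer* be the best candidate among the zero candidate and groups $1,\dots,t$. The solver returns it if it is $\delta$-optimal, and returns a true maximizer otherwise.

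Consider the auxiliary run that always receives truncated answers. Its queries in round $t$ are independent of $P_t,\dots,P_m$, and its output is independent of $P_m$. This gives at most $Sm^2$ pairs of a vector and an independent group. With probability at least $0.95$, all of them have deviation at most $(\gamma+\delta)/2$.

On that event, a query $q$ in round $t$ and an index $j>t$ satisfy

$$\gamma j+\phi_{P_j}(q)\ge\gamma t+\phi_{P_t}(q)-\delta.$$

Every truncated answer is thus $\delta$-optimal, and the two runs agree. The term $j=m$ in (A.4) gives the conclusion. □

*Proof of the lower bound in Theorem 2.* It suffices to prove each of the three terms separately. Whenever the integer $m$ chosen below is zero, the corresponding bound follows from $R_\varepsilon\ge1$.

*The terms $n_+^{1/3}$ and $\delta^2n_+$.* Choose

$$m=\left\lfloor\max\Big\{\Big(\frac{\alpha^2d}{1280L}\Big)^{1/3},\frac{\delta^2d}{5L}\Big\}\right\rfloor,\qquad\gamma=\frac{\alpha}{16m},\qquad k=\left\lceil\frac{4L}{(\gamma+\delta)^2}\right\rceil.$$

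We have $k\le5L/(\gamma+\delta)^2$, so $mk\le d$. Also $\gamma+\delta\le\alpha/8$, so $k\ge48L/\alpha$.

Draw the groups from $\mu$ and take $\bar\phi=\phi_\mu$. Hoeffding's inequality bounds the probability in Lemma A.2 by $2e^{-2L}\le1/(20Sm^2)$. By Lemmas A.1 and A.2, with probability at least $0.85$ a rule using fewer than $m$ rounds has

$$h(\hat\lambda)\le1-3\alpha/8,\qquad\text{while}\qquad\sup_{\mathcal B}h\ge1-\alpha/8.$$

The gap is $\alpha/4>\varepsilon$. Thus $R_\varepsilon\ge m$, which gives both terms.

*The term $n_+/S$.* Use (A.4) with $\gamma=0$, $k=k_0$, $m=\lfloor d/k_0\rfloor$ and an exact solver. There are at most $(M+1)^k+1\le e^{3kL}$ possible observations per query. A deterministic $T$-round rule therefore has at most $e^{3kLST}$ possible outputs.

On the event in Lemma A.1(ii), success requires

$$\phi_{P_j}(\hat\lambda)\ge1-\alpha/8-\alpha/5\ge\phi_\mu(\hat\lambda)+\alpha/6\qquad\text{for all }j.$$

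For a fixed output, this has probability at most $e^{-mk\alpha^2/18}$. By a union bound, the success probability is at most

$$0.1+\exp\big(3kLST-mk\alpha^2/18\big).$$

If $T\le m\alpha^2/(108SL)$, this is at most $0.1+e^{-L}<2/3$. Hence

$$R_\varepsilon\ge\frac{m\alpha^2}{108SL}\ge\frac{c\,\varepsilon^9n_+}{SL^5}.\qquad\square$$

### A.6 The Euclidean Norm

*Proof of Theorem 3(a).*

*Grid entropy.* Round every coordinate of $\lambda\in\mathcal B$ up to a positive multiple of $2s$. The resulting norm is at most $1+C/2\le C$. At most $4\kappa$ coordinates exceed $2s$, and each has at most $2\sqrt\kappa+1$ possible values. Thus $n(C)\le c'\kappa\ln K$.

For the other direction, put $k=\lfloor2\kappa/9\rfloor\ge1$. A vector of norm at most $3C/2$ has at most $K/2$ coordinates of size at least $1/\sqrt k$. It dominates at most a $2^{-k}$ fraction of the vectors $\mathbf 1_I/\sqrt k$ with $|I|=k$. Since $1+25\varepsilon\le3/2$, we get $n_+\ge k\ln2$.

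*Discovery.* By (A.2), an exact $\lambda^*\in\mathcal B$ satisfies all constraints in (2). Hence $\|\lambda_t\|_2\le1$ and $\|q_t\|_2\le C$. An infeasible answer with violation $\mathbf u$ forces

$$\mathbf u^\top(\lambda_{t+1}-\lambda_t)\ge2s\|\mathbf u\|_1,$$

so $\|\lambda_{t+1}-\lambda_t\|_2\ge2s$. The vectors $\lambda_t$ are projections of the origin onto nested convex sets, and therefore

$$\|\lambda_{t+1}\|_2^2\ge\|\lambda_t\|_2^2+4s^2.$$

There are at most $1/(4s^2)=4\kappa$ infeasible answers.

*Tuning: smoothing.* All iterates of Algorithm 1 lie in $\mathcal B$, so its queries and output lie in $C\mathcal B$. For $\xi\sim\mathcal N(0,\sigma^2I)$ and $p\in\mathcal B$, define

$$H(p)=\mathbb E\big[h(p+s\mathbf 1+\xi)\,;\ \|\xi\|_\infty\le s/2\big].$$

The excluded event has probability at most $2Ke^{-s^2/(8\sigma^2)}=\varepsilon_0$. The function $H$ is continuous, concave and $[0,1]$-valued, and

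$$h(p)-\varepsilon_0\le H(p)\le h(p+2s\mathbf 1).\tag{A.5}$$

Let $p^*$ maximize $H$ on $\mathcal B$, with value $H^*$.

*Tuning: one step.* If $\|\xi_a-\Delta\|_\infty\le s/2$ at a step, then $\|\xi_a\|_\infty\le s$, because $\sigma\rho\le s/2$. The island has therefore made its query $q$, and $q\ge(s/2)\mathbf 1$. Taking $\lambda=0$ in (A.1) gives $\mathbf u(y_a)^\top q\le2$. Hence $\|\hat{\mathbf u}\|_2\le\Gamma$.

Whether step $a$ occurs, and the current values of $w$ and $\Delta$, depend only on earlier rounds and earlier islands. Condition on this information. The weight $\omega$ is the density ratio under which $\xi'=\xi_a-\Delta$ has law $\mathcal N(0,\sigma^2I)$. Under this law the query is $p_a+s\mathbf 1+\xi'$, and

$$\ln\omega=\frac{\Delta^\top\xi'+\|\Delta\|_2^2/2}{\sigma^2},\qquad \Pr[\omega>e]\le e^{-1/(8\rho^2)}=\tau\varepsilon_0.$$

Apply (A.1) at $\lambda=(1-\tau)x+\tau p^*+s\mathbf 1+\xi'$, and integrate over the event that $\omega\le e$ and $\|\xi'\|_\infty\le s/2$. This gives

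$$\tau\,\mathbb E\big[\hat{\mathbf u}^\top(p^*-w)\big]\ge H\big((1-\tau)x+\tau p^*\big)-H(p_a)-\delta-\tau\varepsilon_0.$$

By concavity and $\delta\le\tau\varepsilon_0$,

$$\mathbb E\big[\hat{\mathbf u}^\top(p^*-w)\big]\ge H^*-H(x)-\frac{H(p_a)-H(x)}{\tau}-2\varepsilon_0.\tag{A.6}$$

*Tuning: one round.* Let $w_a$ be the value of $w$ before step $a$, let $w^+$ be its final value, and let $x^+,z^+$ be the updated iterates. Each projected step satisfies

$$\|w_{a+1}-p^*\|_2^2\le\|w_a-p^*\|_2^2-2\eta\,\hat{\mathbf u}_a^\top(p^*-w_a)+\eta^2\Gamma^2.$$

The parallelogram identity for $z^+=(z+w^+)/2$ then yields

$$\|z^+-p^*\|_2^2\le\|z-p^*\|_2^2-\tfrac14\|w^+-z\|_2^2-\sum_a\Big(\eta\,\hat{\mathbf u}_a^\top(p^*-w_a)-\tfrac12\eta^2\Gamma^2\Big).\tag{A.7}$$

Concavity also gives $\sum_a(H(p_a)-H(x))\le S'(H(x^+)-H(x))$. Summed over all rounds, the right side is at most $S'$.

*Tuning: all rounds.* Sum (A.7), take expectations and use (A.6):

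$$\tfrac14\,\mathbb E\sum_{\text{rounds}}\|w^+-z\|_2^2+\eta\,\mathbb E\sum_{\text{steps}}\big(H^*-H(x)\big)\le1+\tfrac12N\eta^2\Gamma^2+\frac{\eta S'}\tau+2\varepsilon_0\eta N.$$

Our parameters satisfy $1\le\varepsilon_0\eta N\le2$ and $S'\le2\varepsilon_0\tau N$. The right side is thus at most $6\varepsilon_0\eta N\le12$.

Both sums on the left are nonnegative. The second gives $\mathbb E[H^*-H(\bar x)]\le6\varepsilon_0$. Every round except the last either takes $S'$ steps or has $\|w^+-z\|_2>\sigma\rho/\tau$. The first sum therefore bounds the expected number of rounds by

$$1+\frac N{S'}+\frac{48\tau^2}{\sigma^2\rho^2}\le\frac{c'L^2}{\varepsilon^2}\Big(\frac\kappa S+\kappa^{1/3}+\delta^2\kappa\Big).$$

Stop the algorithm at six times this bound. By Markov's inequality, with probability at least $2/3$ it has finished and $H(\bar x)\ge H^*-36\varepsilon_0$. By (A.5), its output is then within $37\varepsilon_0<\varepsilon$ of the benchmark. □

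### A.7 A Norm with No Island Speedup

*Proof of Theorem 3(b).* Put

$$\gamma=\frac1{8m},\qquad\zeta=\frac1{20Sm^2},\qquad k=\lceil512m^2\ln(4/\zeta)\rceil,\qquad K=16mk.$$

Here a group consists of $k$ pairs of the form $(i,1)$. Let $\bar\phi(\lambda)=K^{-1}\sum_i\min\{1,\lambda_i\}$.

*A short list of groups.* We use the standard random construction of an averaging sampler. Draw $Q=\lceil12K\ln(64m+1)/\zeta\rceil$ groups with independent uniform coordinates. At a fixed $\lambda$, each has $|\phi_P-\bar\phi|>\gamma/4$ with probability at most $\zeta/2$. At least $\zeta Q$ of them do so with probability at most $e^{-\zeta Q/6}$.

Take a union bound over the $(64m+1)^K$ vectors in $[0,1]^K$ whose coordinates are multiples of $\gamma/8$. Capping a vector at one and rounding it to this set changes $\phi_P-\bar\phi$ by at most $\gamma/4$. We can therefore fix a list such that, for every $\lambda\ge0$, at most a $\zeta$ fraction of its groups has $|\phi_P(\lambda)-\bar\phi(\lambda)|>\gamma/2$.

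*The norm.* Let $\mathbf 1_P$ indicate the coordinates occurring in $P$. Take as generators the vector $\mathbf 1/16$ and the vectors $m\mathbf 1_P$ for $P$ in the list. Let $\mathcal B$ consist of the nonnegative vectors dominated by a convex combination of generators. The gauge of $\mathcal B$, applied to coordinatewise absolute values, is a monotone norm. Every generator has mean coordinate at most $1/16$, so $\bar\phi\le1/8$ on $2\mathcal B$.

*Tuning is hard.* Draw $P_1,\dots,P_m$ independently from the list and use (A.4). The vector $\sum_j\mathbf 1_{P_j}$ lies in $\mathcal B$ and has $h=1$. Lemma A.2 applies with $\delta=0$. A rule using fewer than $m$ rounds thus has $h(\hat\lambda)\le5/16$ with probability at least $0.95$. Hence $R_\varepsilon(2,S,0)\ge m$.

*The grid is small.* Let $\lambda$ be a convex combination of generators. Sample $r=\lceil576m\ln(2K)\rceil$ generators according to its coefficients, and let $\bar\lambda$ be their average. Generator coordinates lie in $[0,m]$. If $\lambda_i\ge1/32$, Chernoff's inequality gives

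$$\Pr[\bar\lambda_i<2\lambda_i/3]\le e^{-r/(576m)}\le1/(2K).$$

Some outcome therefore satisfies $\lambda\le\frac32\bar\lambda+\mathbf 1/32$. The right side has norm at most $2$ and takes at most $(Q+1)^r$ values. Consequently

$$n(2)\le r\ln(Q+1)=O\big(m\log^2(mS)\big).\qquad\square$$
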